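# A Keep-or-Skip Proof of the Sampling Bound for Feature-based Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programs (ALPs) estimate the value function of a Markov decision process (MDP) within the span of finitely many basis functions. Pakiman, Nadarajah, Soheili, and Lin bound the number of randomly sampled bases that suffices for a given accuracy and confidence. Their setting is a discounted MDP with a compact state space and a continuous value function. The bases are universal, bounded, Lipschitz ridge functions whose parameters have a finite second moment. We give a short, self-contained proof of this bound with the same constants. Instead of averaging the sampled bases, we inspect them one at a time and keep or skip each. A single induction then does the work of McDiarmid's inequality, symmetrization, and the contraction principle. Under the same assumptions, the argument also reduces the confidence term of the sample size from order $\varepsilon^{-2}\ln(1/\delta)$ to order $\varepsilon^{-1}\ln(1/\delta)$.

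## 1 Introduction

Approximate linear programming [3] computes a value function approximation (VFA) by optimizing the weights of given basis functions subject to Bellman inequalities. Pakiman et al. [10, 11] draw these functions at random and call the resulting model the feature-based approximate linear program (FALP). Their main result, Theorem 1 of [10], says how many draws make the FALP VFA accurate with high probability.

The difficult step is to approximate an integral of basis functions by the sampled ones, uniformly over states and with no explicit dependence on the dimension. For this step, Pakiman et al. adapt the argument of Rahimi and Recht [12], which is the simplest earlier proof we know (see also [14, Theorem 3.3]). That argument studies the sample average in three stages:

1. McDiarmid's inequality [8], which rests on a Doob martingale and Hoeffding's lemma, reduces the uniform error to its mean.
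2. Symmetrization with a second sample bounds this mean by a Rademacher average.
3. The contraction principle [7], proved by another induction over the samples, removes the nonlinearity.

FALP optimizes its weights, so its analysis need not use the sample average. We build a different combination. At each draw, we either subtract the new weighted basis function from a running residual or add one copy of the target to it, whichever gives a smaller potential. The *average* of these two moves lowers the potential in expectation. Taking the *better* move turns this drift into an exponential tail bound.

**Novelty and Contributions.** Our contribution is this rule and the resulting proof, which invokes no result from [10, 11] or from empirical process theory. It makes one pass over the samples and needs neither a second sample nor Hoeffding's lemma. It also yields a confidence term that the sample average cannot attain (Appendix A), so it is not a rearrangement of the earlier argument.

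Several ingredients are borrowed, and we prove each in the form we use. Restoring feasibility by a constant shift, and reading the ALP objective as a weighted error, are due to de Farias and Van Roy [3] and are also used in [10]. The two-point inequality (8) is the elementary step in the usual proof of the contraction principle [7, 9]. Potentials that average over a random future appear in online learning as "random playout" [13]. Keeping or rejecting samples online, and greedily minimizing a potential, are established devices in discrepancy theory [2, 4]. In other settings, optimized weights are known to improve mean-square approximation by random bases [1], and confidence terms of order $\ln(1/\delta)/N$ arise in offset Rademacher bounds [6].

**Organization of Paper.** In §2, we set up the exact linear programs and prove a comparison lemma. In §3, we state the sampling bound and reduce it to an approximation estimate, which we prove in §4. We conclude in §5. Appendix A contains the sharper confidence term and is not needed for the main proof.

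## 2 Exact Linear Programs for MDPs

**Standard Exact Linear Program.** The MDP has a compact state space $\mathcal S\subset\mathbb R^d$, action sets $\mathcal A_s$, costs $c(s,a)$, and a discount factor $\gamma\in(0,1)$. Let $\mathcal C$ be the space of continuous functions on $\mathcal S$, and write $PV(s,a):=\mathbb E[V(s')\mid s,a]$. As in [10], the value function $V^*$ is assumed to lie in $\mathcal C$, and the standard conditions [5] are assumed to hold, under which

$$V^*(s)=\min_{a\in\mathcal A_s}\{c(s,a)+\gamma PV^*(s,a)\},\qquad s\in\mathcal S. \tag{1}$$

Call $V\in\mathcal C$ *feasible* if $V(s)-\gamma PV(s,a)\le c(s,a)$ for all $s\in\mathcal S$ and $a\in\mathcal A_s$. By (1), $V^*$ is feasible. Given a probability distribution $\nu$ on $\mathcal S$, the exact linear program maximizes $\mathbb E_\nu[V]$ over feasible $V$. Define

$$\|h\|_{1,\nu}:=\mathbb E_\nu|h|,\qquad \|h\|_\circ:=\tfrac12\big(\max h+\max(-h)\big).$$

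The latter is half the length of the range of $h$. It is a seminorm, it is unchanged by adding constants, and it is at most $\|h\|_\infty$.

**Lemma 1** *Let $\mathcal F\subseteq\mathcal C$ be closed under adding constants, and let $\hat V$ maximize $\mathbb E_\nu$ over the feasible members of $\mathcal F$. If $V$ is feasible and $\|W-V\|_\circ\le\varepsilon$ for some $W\in\mathcal F$, then*

$$\|V^*-\hat V\|_{1,\nu}\le\|V^*-V\|_{1,\nu}+\frac{2\varepsilon}{1-\gamma}.$$

*Proof.* For any feasible $U$, the constraints at the minimizing actions in (1) give $\max(U-V^*)\le\gamma\max(U-V^*)$. Hence $U\le V^*$ and $\|V^*-U\|_{1,\nu}=\mathbb E_\nu[V^*]-\mathbb E_\nu[U]$.

Put $\eta:=2\varepsilon/(1-\gamma)$. The interval $[-\eta,-\gamma\eta]$ has length $2\varepsilon$, so after adding a constant to $W$ we may assume that $u:=W-V$ takes its values there. Then $u-\gamma Pu\le-\gamma\eta+\gamma\eta=0$. Thus $W$ is feasible, and $\mathbb E_\nu[\hat V]\ge\mathbb E_\nu[W]\ge\mathbb E_\nu[V]-\eta$. ∎

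**Feature-based Exact Linear Program.** Let $\varphi(\cdot;\theta)$ be basis functions indexed by $\theta=(q,\omega)\in\Theta\subseteq\mathbb R\times\mathbb R^d$, and let $\rho$ be a positive probability density on $\Theta$. For measurable $\boldsymbol b:\Theta\to\mathbb R$, set

$$\langle\boldsymbol b,\varphi(s)\rangle:=\int_\Theta\boldsymbol b(\theta)\varphi(s;\theta)\,\mathrm d\theta,\qquad \|\boldsymbol b\|_{\infty,\rho}:=\sup_\theta\frac{|\boldsymbol b(\theta)|}{\rho(\theta)}.$$

Let $\mathcal R_C$ consist of the functions $b_0+\langle\boldsymbol b,\varphi(\cdot)\rangle$ with $b_0\in\mathbb R$ and $\|\boldsymbol b\|_{\infty,\rho}\le C$. The following assumption holds throughout.

**Assumption 1** *We have $\varphi(s;\theta)=\bar\varphi(q+\omega\cdot s)$, where $\bar\varphi$ is $L$-Lipschitz and $|\bar\varphi|\le1$. The density $\rho$ has a finite second moment. The bases are universal, meaning that $\bigcup_C\mathcal R_C$ is dense in $(\mathcal C,\|\cdot\|_\infty)$.*

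This is Assumption 1 of [10] without the requirements that $\rho$ be bounded and that $\bar\varphi(0)=0$, neither of which we need. Members of $\mathcal R_C$ are continuous by dominated convergence.

The feature-based exact linear program (FELP) maximizes $\mathbb E_\nu$ over the feasible members of $\mathcal R_C$. We write $V^{\mathrm{FE}}=b_0^{\mathrm{FE}}+\langle\boldsymbol b^{\mathrm{FE}},\varphi(\cdot)\rangle$ for an optimal solution. As in [10], statements about optimal solutions apply whenever such solutions exist.

**Proposition 1** *For each $\varepsilon>0$, there is a finite $C_\varepsilon$ such that, for all $C\ge C_\varepsilon$, every FELP optimal solution satisfies*

$$\|V^*-V^{\mathrm{FE}}\|_{1,\nu}\le\frac{2\varepsilon}{1-\gamma}. \tag{2}$$

*Proof.* Universality gives $C_\varepsilon$ and $W\in\mathcal R_{C_\varepsilon}$ with $\|W-V^*\|_\infty\le\varepsilon$. Apply Lemma 1 with $\mathcal F=\mathcal R_C$ and $V=V^*$. ∎

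## 3 Feature-based Approximate Linear Programs

Draw $\theta_1,\dots,\theta_N$ independently from $\rho$. The program $\mathrm{FALP}_{(N)}$ maximizes $\mathbb E_\nu$ over feasible functions of the form

$$V(\boldsymbol\beta):=\beta_0+\sum_{k=1}^N\beta_k\varphi(\cdot;\theta_k),\qquad\boldsymbol\beta\in\mathbb R^{N+1}.$$

With $D:=\max_{s\in\mathcal S}\|s\|_2$, the constants of [10] are

$$\Omega:=4L(D+1)\big(\mathbb E_\rho\|\theta\|_2^2\big)^{1/2},\qquad\Delta_\delta:=\big(2\ln(1/\delta)\big)^{1/2}.$$

**Theorem 1** *In the setting of §2, including Assumption 1, let $V^{\mathrm{FE}}$ be optimal for FELP with parameter $C$. Let $\varepsilon>0$, $\delta\in(0,1]$, and*

$$N\ge\Big\lceil\varepsilon^{-2}\,\|\boldsymbol b^{\mathrm{FE}}\|_{\infty,\rho}^2\big((1+\gamma)\Omega/2+\Delta_\delta\big)^2\Big\rceil. \tag{3}$$

*With probability at least $1-\delta$, every optimal solution $\boldsymbol\beta_N^{\mathrm{FA}}$ of $\mathrm{FALP}_{(N)}$ satisfies*

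$$\|V^*-V(\boldsymbol\beta_N^{\mathrm{FA}})\|_{1,\nu}\le\|V^*-V^{\mathrm{FE}}\|_{1,\nu}+\frac{2\varepsilon}{1-\gamma}. \tag{4}$$

*In particular, the error is at most $4\varepsilon/(1-\gamma)$ whenever $C$ is chosen so that (2) holds, as it does for all $C\ge C_\varepsilon$.*

The last sentence is Theorem 1 of [10], where this choice of $C$ is carried over implicitly from Proposition 3 of that paper. The probabilistic content of the theorem lies in the next statement, which we prove in §4.

**Proposition 2** *Under Assumption 1, let $f=\langle\boldsymbol b,\varphi(\cdot)\rangle$ with $B:=\|\boldsymbol b\|_{\infty,\rho}<\infty$, and let $0<\varepsilon<B$. With probability at least $1-e^{-\Lambda}$, where*

$$\Lambda:=\frac{N\varepsilon-\sqrt N\,B\Omega/2}{2(2B-\varepsilon)}, \tag{5}$$

*some linear combination $v$ of $\varphi(\cdot;\theta_1),\dots,\varphi(\cdot;\theta_N)$ satisfies $\|f-v\|_\circ\le\varepsilon$.*

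*Proof of Theorem 1.* Take $\boldsymbol b=\boldsymbol b^{\mathrm{FE}}$, so that $f$ and $V^{\mathrm{FE}}$ differ by a constant. Whenever a combination $v$ with $\|f-v\|_\circ\le\varepsilon$ exists, Lemma 1 with $\mathcal F=\{V(\boldsymbol\beta):\boldsymbol\beta\in\mathbb R^{N+1}\}$, $V=V^{\mathrm{FE}}$, and $W=v$ gives (4).

If $\varepsilon\ge B$, then $v=0$ works because $\|f\|_\infty\le B$. Otherwise, apply Proposition 2. By (3), $x:=\varepsilon\sqrt N/B$ is at least $\Omega/2+\Delta_\delta$. Since $\varepsilon(2B-\varepsilon)\le B^2$,

$$\Lambda=\frac{B^2}{\varepsilon(2B-\varepsilon)}\cdot\frac{x(x-\Omega/2)}2\ge\frac{\Delta_\delta^2}2=\ln(1/\delta).\qquad∎$$

## 4 Keep-or-Skip Approximations

This section proves Proposition 2. Write $\theta_k=(q_k,\omega_k)$. Let $\sigma_1,\dots,\sigma_N$ be fair signs, independent of each other and of the samples, and put

$$g_k(s):=\frac{\boldsymbol b(\theta_k)}{\rho(\theta_k)}\varphi(s;\theta_k),\qquad\ell_k(s):=\sigma_kBL\,\omega_k\cdot s.$$

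Then $\mathbb E[g_k(s)]=f(s)$, both $|g_k|$ and $|f|$ are at most $B$, and $|g_k(s)-g_k(t)|\le|\ell_k(s)-\ell_k(t)|$ for all states $s,t$.

**Potential.** For $k=0,\dots,N$, define a deterministic functional on $\mathcal C$ by

$$\Psi_k(h):=\mathbb E\|h+\ell_{k+1}+\dots+\ell_N\|_\circ.$$

Thus $\Psi_N=\|\cdot\|_\circ$. The vectors $\sigma_k\omega_k$ are independent and centered, so

$$\Psi_0(0)\le BLD\;\mathbb E\Big\|\sum_k\sigma_k\omega_k\Big\|_2\le BLD\big(N\,\mathbb E_\rho\|\omega\|_2^2\big)^{1/2}\le\sqrt N\,B\Omega/4. \tag{6}$$

We claim that, for each fixed $h\in\mathcal C$ and $k\ge1$,

$$\tfrac12\Psi_k(h+f)+\tfrac12\mathbb E\,\Psi_k(h-g_k)\le\Psi_{k-1}(h). \tag{7}$$

Indeed, any two states $s,t$ satisfy

$$(h+g_k)(s)+(h-g_k)(t)\le h(s)+h(t)+|\ell_k(s)-\ell_k(t)|\le\max(h+\ell_k)+\max(h-\ell_k). \tag{8}$$

Maximize over $t$, take expectations, and then maximize over $s$. Since $\ell_k$ and $-\ell_k$ have the same law,

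$$\max(h+f)+\mathbb E\max(h-g_k)\le2\,\mathbb E\max(h+\ell_k).$$

The same holds with $h,f,g_k,\ell_k$ all negated. Adding the two inequalities gives

$$\|h+f\|_\circ+\mathbb E\|h-g_k\|_\circ\le2\,\mathbb E\|h+\ell_k\|_\circ.$$

Replace $h$ by $h+\ell_{k+1}+\dots+\ell_N$, which is independent of $(g_k,\ell_k)$, and average to obtain (7).

**Rule.** We maintain a residual $h_k$, a counter $n_k$, and a score $M_k:=\Psi_k(h_k)-\varepsilon n_k$, starting from $h_0=0$ and $n_0=0$. On seeing $\theta_k$, make whichever move gives the smaller $M_k$, skipping in case of a tie:

- *Skip:* $h_k=h_{k-1}+f$ and $n_k=n_{k-1}+1$.
- *Keep:* $h_k=h_{k-1}-g_k$ and $n_k=n_{k-1}$.

At the end,

$$M_N=\Big\|n_Nf-\sum_{k\text{ kept}}g_k\Big\|_\circ-\varepsilon n_N.$$

If $M_N<0$, then $n_N\ge1$, and $v:=n_N^{-1}\sum_{k\text{ kept}}g_k$ satisfies $\|f-v\|_\circ<\varepsilon$. It therefore suffices to show that $\Pr(M_N\ge0)\le e^{-\Lambda}$. (Each $\Psi_k$ is finite and 1-Lipschitz on the separable space $\mathcal C$, so all these quantities are measurable.)

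**Tail Bound.** Condition on $\theta_1,\dots,\theta_{k-1}$, and write $\mathbb E_k$ for expectation over $\theta_k$. Let $X$ and $Y$ be the scores after skipping and keeping, respectively. Then $M_k=\min(X,Y)$, and $X$ does not depend on $\theta_k$. By (7) and the triangle inequality,

$$\tfrac12(X+\mathbb E_kY)\le M_{k-1}-\varepsilon/2,\qquad X-Y\le\|f+g_k\|_\circ-\varepsilon\le2B-\varepsilon.$$

For every $z\le1$, we have $\min(1,e^{-z})\le1-z/2$. This is clear for $z\le0$, and $e^{-z}\le1/(1+z)\le1-z/2$ on $[0,1]$. Taking $\lambda:=1/(2B-\varepsilon)$ and $z=\lambda(X-Y)$ gives

$$\begin{aligned}
\mathbb E_k\,e^{\lambda M_k}&=e^{\lambda X}\,\mathbb E_k\min\big(1,e^{-\lambda(X-Y)}\big)\le e^{\lambda X}\Big(1-\tfrac\lambda2(X-\mathbb E_kY)\Big)\\
&\le e^{\lambda(X+\mathbb E_kY)/2}\le e^{\lambda(M_{k-1}-\varepsilon/2)}.
\end{aligned}$$

Iterating over $k$, and bounding $M_0=\Psi_0(0)$ by (6), we obtain

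$$\Pr(M_N\ge0)\le\mathbb E\,e^{\lambda M_N}\le e^{\lambda(\sqrt NB\Omega/4-N\varepsilon/2)}=e^{-\Lambda}.$$

This proves Proposition 2 and completes the proof of Theorem 1. ∎

## 5 Conclusions

The FALP sampling bound follows from one comparison lemma, used twice, and one induction over the samples. The simplification comes from the freedom to choose weights: the option to skip a draw caps the score at a value known in advance, so a linear bound on the exponential suffices. The rule uses the unknown FELP solution and serves only to certify that a good VFA exists. FALP itself is unchanged.

## A Appendix

### A.1 A Sharper Confidence Term

**Corollary 1** *With $B=\|\boldsymbol b^{\mathrm{FE}}\|_{\infty,\rho}$, Theorem 1 remains true when (3) is replaced by*

$$N\ge\frac{B^2\Omega^2}{4\varepsilon^2}+\frac{8B}{\varepsilon}\ln\frac1\delta. \tag{9}$$

*Proof.* As in §3, it suffices to show that $\Lambda\ge\ln(1/\delta)$ when $\varepsilon<B$. The arithmetic–geometric mean inequality gives $\sqrt NB\Omega/2\le N\varepsilon/2+B^2\Omega^2/(8\varepsilon)$. By (9), the numerator of (5) is therefore at least $4B\ln(1/\delta)$. Its denominator is positive and at most $4B$. ∎

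### A.2 Comparison with the Sample Average

The sample average $\bar g:=N^{-1}\sum_kg_k$ cannot in general play the role of $v$ at sample size (9). Suppose that $g_1(s)-g_1(t)$ has variance $\tau^2>0$ for some states $s,t$. Fix $\boldsymbol b$ and $\delta\in(0,1)$, let $N$ be the least integer satisfying (9), and let $\varepsilon\downarrow0$. Then $N\to\infty$ and $\varepsilon\sqrt N\to B\Omega/2$.

Since $2\|\bar g-f\|_\circ\ge|(\bar g-f)(s)-(\bar g-f)(t)|$, the central limit theorem gives

$$\liminf_{\varepsilon\downarrow0}\Pr\big(\|\bar g-f\|_\circ>\varepsilon\big)\ge\Pr\big(\tau|Z|>B\Omega\big),$$

where $Z$ is standard normal. The right-hand side is positive and does not depend on $\delta$, so it exceeds $\delta$ when $\delta$ is small.
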